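# Exact Rates and Limit Laws for Studentized Change-Point Estimation in Object-valued Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** A change point in dependent data is often located by maximizing a CUSUM statistic that is studentized anew at every candidate split. For the self-normalized (SN) version, the best known error bound for a change of size $\delta$ is $\sqrt n/\delta$, whereas the optimal order is $1/\delta^2$. We show that this gap is real and is one case of a general law. With a kernel studentizer of bandwidth $\ell$, the error has exact order $1/\delta^2+\sqrt\ell/\delta$, and we find its limiting distribution in every regime. The SN estimator has an explicit limit, and its error is of order $\sqrt n/\delta$ with limiting probability $3/4$. For a fixed change, the maximizer of the classical autocorrelation-robust Wald statistic is asymptotically normal and its error diverges. For several changes in an object-valued series, we prove that the slow rate of SN wild binary segmentation is exact, and that changing only the reported location restores the optimal rate.

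## 1 Introduction

Time series of distributions, networks and covariance matrices are naturally viewed as sequences in a metric space. Dubey and Müller (2020) and Jiang et al. (2024) studied changes in their Fréchet mean and variance. Zhang, Zhu and Shao (2026) (ZZS, hereafter) treat arbitrary changes in the marginal distribution under serial dependence. They embed the data in a Hilbert space, project on a direction estimated from the two ends of the sample, and apply the SN statistic of Shao and Zhang (2010). The maximizer of that statistic estimates the change point. Wild binary segmentation (WBS; Fryzlewicz, 2014) extends the method to several changes. Related SN procedures for testing and monitoring appear in Ghoshal and Shao (2026) and Zhang, Kutta and Shao (2026).

The accuracy of the SN maximizer has remained unsettled. Zhao et al. (2022) proved the bound $O_p(\sqrt n/\delta)$ for Euclidean series, and ZZS state the same bound for random objects. Least squares attains $O_p(\delta^{-2})$ (Bai, 1994), which is optimal (Wang et al., 2020). ZZS point to the form of the self-normalizer as the obstacle to a better bound. To our knowledge, neither a matching lower bound nor a limit law is available.

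An older question has the same form. The sup-Wald test of Andrews (1993) is commonly studentized by a kernel estimator of the long run variance, recomputed at each split. The bandwidth is either small (Andrews, 1991) or proportional to $n$ (Cho and Vogelsang, 2017). Hansen (2001) cautions that the maximizer of such a sequence of statistics is known to estimate the break well only when the homoskedastic variance formula is used.

This paper answers both questions for changes in a Hilbert space mean. With bandwidth $\ell$, the error has exact order
$$\delta^{-2}+\sqrt{\ell}/\delta .$$
When $\ell\delta^2\to0$, the classical Brownian limit survives. When $\ell\delta^2\to\infty$ and $\ell=o(n)$, the limit is Gaussian. When $\ell$ is proportional to $n$, it has an atom at zero, whose mass is $1/4$ for the SN statistic. Removing serial correlation requires $\ell\to\infty$. Hence, for a fixed change, no statistic in this class is both asymptotically pivotal and maximized at the optimal rate.

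The mechanism is simple. Misplacing the split by $h$ shifts $h$ consecutive residuals by $\delta$. If $h\ll\ell\ll n$, the kernel treats this run as one outlier of size $h\delta$. The quadratic form in the denominator then changes by about $(h\delta)^2+2h\delta R$, where $R$ is a weighted sum of nearby errors and has order $\sqrt\ell$. Taking $h=-R/\delta$ lowers the denominator by a relative amount $\ell/n$, and lowers the numerator by only $|h|/n$. The wrong split therefore wins once $\ell\delta^2$ is large.

Section 2 treats one change point and Section 3 treats WBS. Section 4 concludes. Proofs are collected in the supplement.

Throughout, $\mathcal H$ is a separable real Hilbert space and $\rightsquigarrow$ denotes weak convergence. The letters $c,C$ denote positive constants, and $\Lambda$ denotes a positive random variable that is $O_p(1)$. All three may change from line to line.

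## 2 Single Change Point Estimation

### 2.1 Preliminary Result

Let $(\mathcal X,d)$ be a separable metric space of strong negative type. There is a map $\phi:\mathcal X\to\mathcal H$ with $d(x,y)=\|\phi(x)-\phi(y)\|^2$, and $P\mapsto\int\phi\,dP$ is injective on laws with a finite first moment (Lyons, 2013). A change in the law of $X_t$ is thus a change in the mean of $Y_t=\phi(X_t)$. We state our results for $\mathcal H$-valued $Y_t$, so they also cover mean shifts in vector series.

Fix $0<r_1<\dots<r_{m_0}<1$, and put $k_i=\lfloor nr_i\rfloor$, $k_0=0$ and $k_{m_0+1}=n$. Write $e_t=Y_t-\mathbb EY_t$, $\Delta_i=\mathbb EY_{k_i+1}-\mathbb EY_{k_i}$ and $\delta_i=\|\Delta_i\|$. The law of the data may depend on $n$.

**Assumption 1.**

1. For $0\le j\le m_0$, the segment $(Y_t:k_j<t\le k_{j+1})$ is a stretch of a strictly stationary sequence. Its long run covariance operator converges in trace norm to $Q_j$.
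2. These sequences, and the whole row $Y_1,\dots,Y_n$, satisfy $\mathbb E\|Y_t\|^q\le C$ and have strong mixing coefficients $\alpha(s)\le Cs^{-\vartheta}$, where $q>2$ and $\vartheta>q/(q-2)$.

The assumption allows fixed changes. It also allows shrinking ones, obtained for example by replacing each later observation, with a small probability, by an independent draw from another law.

**Remark 1.** ZZS assume that $e_t$ is stationary across the change. We avoid this because, for complete $\mathcal X$, it forces the observations to be constant on each side. Indeed, it implies that almost every pre-change value $x$ has a partner $x'$ with $\phi(x')=\phi(x)+\Delta_1$. For two such values $x,y$, the uniform laws on $\{x,y'\}$ and $\{y,x'\}$ have the same embedded mean, so they coincide. Since $x\neq x'$, we get $x=y$.

**Lemma 1.** *Suppose Assumption 1 holds.*

*(a) For real weights $c_t$, $\mathbb E\|\sum_tc_te_t\|^2\le C\sum_tc_t^2$. For some $p>2$ and all $s,L$,*
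$$\mathbb E\max_{j\le L}\Big\|\sum_{t=s+1}^{s+j}e_t\Big\|^p\le CL^{p/2}.$$

*(b) On a stretch of segment $j$ of length $L_n\to\infty$, the partial sum process of $L_n^{-1/2}e_t$ converges weakly to a Brownian motion with covariance $Q_j$. Finitely many disjoint stretches give independent limits.*

### 2.2 Studentized Estimators and Their Limit Laws

Let $m_0=1$, $\delta=\delta_1$ and $f_n=\Delta_1/\delta$. Fix $b\ge0$ with $b<r_1<1-b$, and set aside the first and last $\lfloor nb\rfloor$ observations. Relabel the others $1,\dots,N$. The change is then at $\kappa=k_1-\lfloor nb\rfloor$, and $\kappa/N\to\tau\in(0,1)$. Put $Z_t=\langle\hat u,Y_t\rangle$, where the direction $\hat u$ may depend on the whole sample.

**Assumption 2.** We have $n\delta^2\to\infty$, and $\hat u/\langle\hat u,f_n\rangle\to a$ in probability for a nonrandom $a\in\mathcal H$. The variances $\sigma_-^2=\langle Q_0a,a\rangle$ and $\sigma_+^2=\langle Q_1a,a\rangle$ are positive.

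ZZS take $b>0$ and let $\hat u$ be the mean of the first block set aside minus that of the last. Then $\hat u=-\Delta_1+O_p(n^{-1/2})$, so $a=f$ whenever $f_n\to f$. For a real series one may take $b=0$ and $\hat u=1$.

Let $\hat e_t(k)$ be the residuals of $Z$ after fitting separate means on $[1,k]$ and $(k,N]$. Define
$$T(k)=\Big\{\frac kN\Big(1-\frac kN\Big)\Big\}^{-\gamma}\frac1{\sqrt N}\sum_{t\le k}(Z_t-\bar Z),\qquad 
\Omega(k)=\frac1N\sum_{s,t}K\Big(\frac{s-t}{\ell}\Big)\hat e_s(k)\hat e_t(k),$$
and let $\hat k$ be any maximizer of $T(k)^2/\Omega(k)$. We allow two weightings. For $\gamma=0$, the search is over $1\le k<N$. For $\gamma=1/2$, which gives the Wald statistic, $k/N$ is restricted to a fixed compact subinterval of $(0,1)$ with $\tau$ in its interior.

**Assumption 3.** The kernel $K$ is even, positive definite and absolutely continuous, with $K(0)=1$, $\int K>0$ and $|K(x)|+|K'(x)|\le C/(1+x^2)$. The nonrandom bandwidth satisfies $\ell\to\infty$ and $\ell/N\to\beta\in[0,\infty)$.

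The Bartlett, Parzen and quadratic spectral kernels all qualify.

To state the limits, let $W$ be a two-sided Brownian motion with variance rate $\sigma_-^2$ on the negative axis and $\sigma_+^2$ on the positive axis. Put
$$\bar\sigma^2=\tau\sigma_-^2+(1-\tau)\sigma_+^2,\qquad c_+=(1-\gamma)\tau+\gamma(1-\tau),\qquad c_-=1-c_+ .$$
Set $\Gamma_0=0$ and, for $\theta>0$,
$$\Gamma_\theta(v)=2\theta\int K(x)\{W(v+\theta x)-W(\theta x)\}\,dx+\int_0^v\!\!\int_0^vK\Big(\frac{x-y}\theta\Big)dx\,dy .$$

For $\beta>0$, let $W_\beta$ consist of the Brownian bridges of $W$ on $[-\tau/\beta,0]$ and $[0,(1-\tau)/\beta]$, extended by zero. Let $W_0=W$. Let $\nu_+$ be the unit mass at $0$ minus the uniform law on the first interval, and define $\nu_-$ in the same way with the second. Put
$$\xi_\pm=\iint K(y-x)\,\nu_\pm(dx)\,dW_\beta(y),\qquad \omega_\pm=\iint K(x-y)\,\nu_\pm(dx)\,\nu_\pm(dy).$$
In an objective function, the subscript $\pm$ stands for the sign of the argument.

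**Theorem 1.** *Suppose Assumptions 1–3 hold. Then*
$$\hat k-\kappa=O_p\big(\delta^{-2}+\sqrt\ell/\delta\big).$$
*If $\ell\delta^2\to\theta\in[0,\infty]$, the following limits hold, and each minimizer is almost surely unique.*

*(i) If $\theta<\infty$, then*
$$\delta^2(\hat k-\kappa)\rightsquigarrow\operatorname*{argmin}_{v\in\mathbb R}\Big\{W(v)+c_\pm|v|+\frac{\tau(1-\tau)}{2\bar\sigma^2}\Gamma_\theta(v)\Big\},$$
*and the limit is almost surely nonzero.*

*(ii) If $\theta=\infty$ and $\beta=0$, then*
$$\frac{\delta(\hat k-\kappa)}{\sqrt\ell}\rightsquigarrow\mathcal N\Big(0,\ (\sigma_-^2+\sigma_+^2)\int_0^\infty K(x)^2dx\Big).$$

*(iii) If $\beta>0$, then*
$$\frac{\delta(\hat k-\kappa)}{\sqrt\ell}\rightsquigarrow\operatorname*{argmin}_{u\in\mathbb R}\{2u\xi_\pm+u^2\omega_\pm\}.$$
*This limit has an atom at zero of mass $p_0=(2\pi)^{-1}\arccos\operatorname{corr}(\xi_+,\xi_-)\in(0,1/2)$. Moreover, $P(|\hat k-\kappa|\le x_n)\to p_0$ whenever $\delta^2x_n\to\infty$ and $\delta x_n/\sqrt\ell\to0$.*

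**Remark 2.** For $\theta=0$ and $\gamma=1/2$, part (i) is the least squares law of Bai (1994, 1997). A change of fixed size always has $\theta=\infty$. With the usual Bartlett bandwidth $\ell\asymp n^{1/3}$, the error is then of order $n^{1/6}$, while that of least squares is bounded. A bounded bandwidth is no remedy, because $\Omega$ then fails in general to capture the long run variance. Seo and Linton (2007) obtained normal limits for threshold estimators by smoothing the criterion deliberately. Here the studentizer does the smoothing.

### 2.3 The Self-Normalized Estimator

The self-normalizer of Shao and Zhang (2010) and of ZZS is
$$V(k)=\frac1{N^2}\sum_{t=1}^N\Big\{\sum_{s\le t}\hat e_s(k)\Big\}^2 .$$
The residuals sum to zero, so $\Omega(k)=2V(k)$ when $K(x)=(1-|x|)_+$ and $\ell=N$ (Kiefer and Vogelsang, 2002). The SN estimator is this case of $\hat k$, with $\gamma=0$. ZZS maximize the signed ratio $T/\sqrt V$. With probability tending to one this gives the same estimator, because their direction makes $T$ positive within $o(N)$ of $\kappa$.

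**Theorem 2.** *Suppose Assumptions 1 and 2 hold, and let $\zeta_1,\zeta_2$ be independent standard normal variables. The SN estimator satisfies $\delta(\hat k-\kappa)/\sqrt N\rightsquigarrow U$, where*
$$U=\begin{cases}
\sigma_-\sqrt{\tau/5}\;\zeta_1,&\text{if }\tau\sigma_-\zeta_1>\max\{0,(1-\tau)\sigma_+\zeta_2\},\\[2pt]
-\sigma_+\sqrt{(1-\tau)/5}\;\zeta_2,&\text{if }(1-\tau)\sigma_+\zeta_2>\max\{0,\tau\sigma_-\zeta_1\},\\[2pt]
0,&\text{otherwise.}\end{cases}$$
*Moreover, $P(|\hat k-\kappa|\le x_n)\to1/4$ whenever $\delta^2x_n\to\infty$ and $\delta x_n/\sqrt N\to0$.*

The rate in Zhao et al. (2022) and ZZS therefore cannot be improved. The error is of the optimal order with limiting probability $1/4$, and of order $\sqrt n/\delta$ otherwise. These probabilities do not depend on the metric space, the serial dependence or the location of the change. For $\tau=1/2$ and $\sigma_\pm=\sigma$, we have $P(|U|\le x)=\Phi(\sqrt{10}\,x/\sigma)^2$ for $x\ge0$.

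### 2.4 Matrix Studentization

For a vector series it is usual to studentize by a matrix. Let $\mathcal H$ be finite dimensional and $b=0$. Compute the vector $\mathbf T(k)$ and the matrix $\boldsymbol\Omega(k)$ from $Y_t$ in place of $Z_t$, and let $\hat k$ maximize $\mathbf T(k)^\top\boldsymbol\Omega(k)^{-1}\mathbf T(k)$.

**Theorem 3.** *Suppose Assumptions 1 and 3 hold, $n\delta^2\to\infty$, $f_n\to f$, and $Q_0,Q_1$ are positive definite.*

*(i) If $\beta=0$, the conclusions of Theorem 1 hold with $a=\bar Q^{-1}f/(f^\top\bar Q^{-1}f)$, where $\bar Q=\tau Q_0+(1-\tau)Q_1$.*

*(ii) For the SN statistic, $\hat k-\kappa=O_p(\sqrt N/\delta)$, and $\limsup_nP(|\hat k-\kappa|\le x_n)\le1/4$ for every $x_n=o(\sqrt N/\delta)$.*

## 3 Multiple Change Point Estimation: the WBS-SN Algorithm

The WBS-SN algorithm of ZZS draws a fixed number $M$ of windows, with endpoints uniform on $[0,1]$ in rescaled time. In window $m$, a fraction $b>0$ at each end supplies the direction, and the middle part supplies $G_m(k)=T_m(k)/\sqrt{V_m(k)}$. On the current stretch of data, the algorithm maximizes $G_m(k)$ over $k$ and over the windows contained in the stretch. If the maximum exceeds a threshold $\lambda_n$, it records the maximizing $k$ and recurses on both sides. Otherwise that branch stops.

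We condition on the windows. Almost surely no $r_i$ is an endpoint of a window or of its middle part. We say that a window *isolates* $r_i$ if its middle part contains $r_i$ and the window contains no other change. The probability that every $r_i$ is isolated by some window tends to one as $M\to\infty$.

**Assumption 4.**

1. Every $r_i$ is isolated by some window.
2. We have $\Delta_i=\delta_if_i$ for fixed unit vectors $f_i$, and every $Q_j$ is injective.
3. The threshold satisfies $\lambda_n\to\infty$ and $\lambda_n=o(\sqrt n\min_i\delta_i)$.

In part 2, $\mathcal H$ may be replaced by any fixed closed subspace that contains all the $e_t$ and $f_i$.

Let $\hat k_1<\dots<\hat k_{\hat m}$ be the output. Let $\tilde k_i$ maximize $|T_m(k)|$ in the window $m$ that produced $\hat k_i$.

**Theorem 4.** *Suppose Assumptions 1 and 4 hold.*

*(i) $P(\hat m=m_0)\to1$, and $\hat k_i-k_i=O_p(\sqrt n/\delta_i)$ for every $i$.*

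*(ii) This rate is exact: for every $i$ there is $\varepsilon>0$ with $\liminf_nP(|\hat k_i-k_i|>\varepsilon\sqrt n/\delta_i)>0$. If $m_0=1$, then for every $M$ and every $x_n=o(\sqrt n/\delta_1)$,*
$$\limsup_nP(|\hat k_1-k_1|\le x_n)\le1/4 .$$

*(iii) $\tilde k_i-k_i=O_p(\delta_i^{-2})$ for every $i$.*

**Remark 3.** Part (ii) shows that drawing more windows does not improve the rate. The idea of refining an SN estimate by a CUSUM step is due to Zhao et al. (2022). Part (iii) shows that the window already selected is suitable for this step, even when the $\delta_i$ have different orders. No new tuning parameter, critical value or distance evaluation is needed.

## 4 Conclusion

Re-estimating the long run variance at each candidate split adds $\sqrt\ell/\delta$ to the localization error. This settles the rate of the SN estimator and reveals the same defect in the robust sup-Wald estimator. The studentized statistic should be used to decide whether a window contains a change, and its numerator to locate the change. Our results assume a nonrandom bandwidth and a fixed number of changes. Data-driven bandwidths, regression coefficients and nonlinear functionals are not treated here.

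---

# Supplement

Appendix A proves Lemma 1. Appendices B–E prove Theorems 1–4 in order.

## A Proof of Lemma 1

(a) The covariance inequality of Dehling and Philipp (1982) gives $|\mathbb E\langle e_s,e_t\rangle|\le C\alpha(|s-t|)^{1-2/q}$ for $s\ne t$. This is summable, which proves the first bound.

Choose $p\in(2,q)$ with $\vartheta\ge pq/\{2(q-p)\}$. By Theorem 4.1 of Shao and Yu (1996), centered real variables with this mixing rate satisfy
$$\mathbb E\Big|\sum_{t\le L}x_t\Big|^p\le CL^{p/2}\max_t(\mathbb E|x_t|^q)^{p/q}.$$
Apply this to $x_t=\langle g,e_t\rangle$, where $g$ is an independent standard Gaussian vector in a finite-dimensional subspace. Bound the maximum by the sum over the $m_0+1$ marginal laws, average over $g$, and use Jensen's inequality. Letting the subspace increase gives $\mathbb E\|\sum_{t=s+1}^{s+L}e_t\|^p\le CL^{p/2}$. Since $p/2>1$, the same bound holds for the maximum (Móricz, 1976).

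(b) Cut the stretch into $j_n\to\infty$ equal blocks separated by gaps of length $g_n\to\infty$, with $j_n\alpha(g_n)\to0$ and $j_ng_n=o(L_n)$. By (a), the gaps are negligible and the block sums satisfy Lyapunov's condition. By mixing, their joint characteristic function factorizes up to $o(1)$. The covariance bound identifies the limiting variance in direction $u$ as $\langle Q_ju,u\rangle$.

The same argument applies jointly to disjoint stretches. It gives the finite-dimensional limits of all finite-rank projections, and their independence. Trace norm convergence makes the remaining coordinates uniformly small in mean square. The maximal inequality in (a) gives asymptotic equicontinuity. ∎

## B Proof of Theorem 1

### B.1 An exact decomposition

The estimator is unchanged by affine transformations of $Z$. We may therefore take
$$Z_t=\delta\mathbf 1\{t>\kappa\}+\langle a_n,e_t\rangle,\qquad a_n=\hat u/\langle\hat u,f_n\rangle .$$
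Fitting at the true split gives $Z_t=\text{const}+\hat\delta\mathbf 1\{t>\kappa\}+\hat e_t$. Here $\hat e=\hat e(\kappa)$, and $\hat\delta=\delta+O_p(N^{-1/2})=\delta\{1+o_p(1)\}$. Extend $\hat e$ by zero and put $\rho(j)=\sum_{t\le j}\hat e_t$. Then $\rho(0)=\rho(\kappa)=\rho(N)=0$.

Write $k=\kappa+h$ and $\bar h=|h|\vee\ell$. The value $\rho(k)$ is the signed sum of the errors between $\kappa$ and $k$, plus $h\,O_p(N^{-1/2})$. Apply Lemma 1(a) on dyadic ranges of $h$. For every nonrandom sequence $L\ge c$, this gives
$$|\rho(\kappa+h)|\le\Lambda\sqrt L\,(1+|h|/L)^{3/4}\quad\text{for all }h.\tag{1}$$
Taking $L=\delta^{-2}$, we obtain for every $A\ge1$
$$|\rho(k)|\le\Lambda A^{-1/4}\delta|h|\quad\text{whenever }|h|\ge A\delta^{-2},\tag{2}$$
where $\Lambda$ does not depend on $A$. If $L\to\infty$ and $L/N\to\beta'$, Lemma 1(b) gives
$$\rho_L(y):=L^{-1/2}\rho(\kappa+\lfloor Ly\rfloor)\rightsquigarrow W_{\beta'}(y).\tag{3}$$
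By (1), this convergence holds in the norm $\sup_y|\cdot|/(1+|y|)^{7/8}$.

For the numerator,
$$\sum_{t\le k}(Z_t-\bar Z)=-\hat\delta\,\frac{(k\wedge\kappa)(N-k\vee\kappa)}N+\rho(k).\tag{4}$$
After multiplication by the weight in $T$, the absolute value of the first term decreases at least linearly away from $\kappa$. So (2) shows that, when $\Lambda A^{-1/4}$ is small enough,
$$|T(k)|\le(1-c|h|/N)\,|T(\kappa)|\quad\text{for }|h|\ge A\delta^{-2}.\tag{5}$$

For the denominator, let $\mathsf U_I$ be the uniform probability vector on an integer interval $I$. Subtracting the means on $[1,k]$ and $(k,N]$ gives
$$\hat e(k)=\hat e+\hat\delta g_k-\rho(k)\tilde g_k,\tag{6}$$
where
$$g_k=h\pi_k(\mathsf U_{I_k}-\mathsf U_{J_k}),\qquad\tilde g_k=\mathsf U_{[1,k]}-\mathsf U_{(k,N]} .$$
For $h>0$ we have $I_k=(\kappa,k]$, $J_k=[1,\kappa]$ and $\pi_k=\kappa/k$. For $h<0$ we have $I_k=(k,\kappa]$, $J_k=(\kappa,N]$ and $\pi_k=(N-\kappa)/(N-k)$.

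Put $[x,y]=\sum_{s,t}K((s-t)/\ell)x_sy_t$ and $\|x\|_K^2=[x,x]$. Then
$$D(k):=N\{\Omega(k)-\Omega(\kappa)\}=2\hat\delta[\hat e,g_k]-2\rho(k)[\hat e,\tilde g_k]+\|\hat\delta g_k-\rho(k)\tilde g_k\|_K^2.\tag{7}$$

Finally, let $R(t)=\sum_iK(i/\ell)\hat e_{t+i}$ and $\tilde\rho(t)=\sum_iK(i/\ell)\rho(t+i)$. Then $[\hat e,\mathsf U_I]$ is the average of $R$ over $I$. Summation by parts gives
$$R(t)=\tilde\rho(t)-\tilde\rho(t-1)=-\sqrt\ell\int K'\Big(y-\frac{t-\kappa}\ell\Big)\rho_\ell(y)\,dy.\tag{8}$$

### B.2 Three estimates

Write $|I|_\ell=|I|\vee\ell$.

**Lemma 2.**

*(a) For large $n$, uniformly in $I$ and $k$, $\|\mathsf U_I\|_K^2\le C\ell/|I|_\ell$ and $\|g_k\|_K^2\ge ch^2\ell/\bar h$.*

*(b) Let $L\ge\ell$ be nonrandom. Uniformly over intervals $I$ that lie within $C|I|_\ell$ of $\kappa$ and have $|I|_\ell\ge L$,*
$$|[\hat e,\mathsf U_I]|\le\Lambda\ell\,(L|I|_\ell)^{-1/4}.$$

*(c) $\Omega(\kappa)=O_p(1)$. If $\beta=0$, then $\Omega(\kappa)\to\bar\sigma^2$ in probability, and $\min_k\Omega(k)\ge\Omega(\kappa)-o_p(1)$.*

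*Proof.* (a) The first bound follows from $|K|\le1$ and $\sum_i|K(i/\ell)|\le C\ell$.

The Fourier transform of $K$ is nonnegative, and is bounded below by a positive constant on some interval $[-z_0,z_0]$. Restricting the spectral representation to frequencies at most $z_0\ell/\bar h$ gives
$$\|x\|_K^2\ge\frac{c\ell}{\bar h}\int_{-z_0}^{z_0}\Big|\sum_tx_te^{iz(t-\kappa)/\bar h}\Big|^2dz .$$
Take $x=\mathsf U_{I_k}-\mathsf U_{J_k}$, say with $h>0$. Any sequence of pairs $(n,k)$ with $n\to\infty$ has a subsequence on which $|I_k|/\bar h\to s\in[0,1]$ and $|J_k|/\bar h\to s'\in(0,\infty]$. For $z\ne0$, the sum then tends to the difference of the characteristic functions of the uniform laws on $[0,s]$ and $[-s',0]$. The second is read as zero if $s'=\infty$. This difference is nonzero for small $z\neq0$, so the integral stays bounded away from zero. Since $\pi_k\ge c$, the second bound follows.

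(b) By (1) and the decay of $K$,
$$|\tilde\rho(t)|\le\Lambda\ell\sqrt L\,(1+|t-\kappa|/L)^{3/4}.$$
If $|I|\ge\ell$, sum the first identity in (8) over $I$ and divide by $|I|$. If $|I|<\ell$, then $L=\ell$, and the second identity gives $|R(t)|\le\Lambda\sqrt\ell$ on $I$.

(c) Taking the square root of the Fourier transform, write $K(x)=\int w(y)w(y+x)dy$ with $\|w\|_2=1$. Then $\|x\|_K^2=\int\{\sum_tw(t/\ell-y)x_t\}^2dy$. For every $w\in L^2$, Lemma 1(a) gives
$$\mathbb E\int\Big\|\sum_tw(t/\ell-y)e_t\Big\|^2dy\le CN\|w\|_2^2.\tag{9}$$
By (a), removing the two error means changes the $K$-norm by $O_p(\sqrt\ell)$. Hence $\Omega(\kappa)=O_p(1)$.

Now let $\beta=0$. The means are negligible. By (9), we may replace $a_n$ by $a$ and approximate $w$ by a compactly supported step function. For such a function, the variables
$$\ell^{-1}\Big\{\sum_tw(t/\ell-y)\langle a,e_t\rangle\Big\}^2$$
are bounded in $L^{p/2}$. When the sum lies within one segment, their means tend to $\sigma_-^2\|w\|_2^2$ or $\sigma_+^2\|w\|_2^2$. They are asymptotically independent when their values of $y$ differ by more than a constant. Since $y$ ranges over an interval of length $N/\ell+O(1)\to\infty$, truncation and Chebyshev's inequality give $\Omega(\kappa)\to\bar\sigma^2$.

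For the last claim, use (a) and (b) with $L=\ell$. Whatever the value of $\hat\delta$,
$$\|\hat e+\hat\delta g_k\|_K^2\ge\|\hat e\|_K^2-\frac{[\hat e,g_k]^2}{\|g_k\|_K^2}\ge\|\hat e\|_K^2-\Lambda\sqrt{\ell N}.$$
If $k\wedge(N-k)\le\sqrt{\ell N}$, then $|\rho(k)|\le\Lambda(\ell N)^{1/4}$ and $\|\tilde g_k\|_K\le2$. Otherwise $|\rho(k)|\le\Lambda\sqrt N$ and $\|\tilde g_k\|_K\le C(\ell/N)^{1/4}$. Thus $\max_k\|\rho(k)\tilde g_k\|_K=o_p(\sqrt N)$, and (6) completes the proof. ∎

### B.3 The rate

Let $s_n=\delta^{-2}+\sqrt\ell/\delta$, which is $o(N)$, and let $L=\ell\vee\delta^{-2}$. Consider $|h|\ge As_n$ with $A\ge1$. Then $\bar h\ge L$. Treating the cases $\bar h=|h|$ and $\bar h=\ell$ separately gives
$$\ell(L\bar h)^{-1/4}\le A^{-1/4}\delta|h|\ell/\bar h .$$

First suppose $k\wedge(N-k)\ge N\{\tau\wedge(1-\tau)\}/2$, and put $B_k=\delta^2h^2\ell/\bar h$. Lemma 2 and (2) yield
$$\delta^2\|g_k\|_K^2\ge cB_k,\qquad 
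\delta|[\hat e,g_k]|+|\rho(k)[\hat e,\tilde g_k]|+\|\rho(k)\tilde g_k\|_K^2\le\Lambda A^{-1/4}B_k .$$
When $\Lambda A^{-1/4}$ is small, (7) gives $D(k)>0$ for all these $k$. Together with (5), this shows that none of them is a maximizer.

For the remaining $k$ we have $|h|\ge cN$, so $|T(k)|\le(1-c)|T(\kappa)|$. If $\beta=0$, Lemma 2(c) excludes these $k$. If $\beta>0$, then (6) gives $\|\hat e(k)\|_K\ge c\delta N-\Lambda\sqrt N$. This exceeds $\|\hat e\|_K=O_p(\sqrt N)$ with probability tending to one, and again excludes them.

Letting $A\to\infty$ proves $\hat k-\kappa=O_p(s_n)$. When $\beta>0$, the only property of $a_n$ used here is $a_n=O_p(1)$.

### B.4 The limit laws

The estimator minimizes $F(k)=N\Omega(k)T(\kappa)^2/T(k)^2-N\Omega(\kappa)$. Fix $A$. All estimates below are uniform over $|h|\le As_n$, where $\rho(k)=O_p(\sqrt{s_n})$ by (1). Equation (4) gives
$$\frac{T(k)}{T(\kappa)}=1-\frac{c_\pm|h|+\rho(k)/\delta+o_p(s_n)}{N\tau(1-\tau)},$$
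and hence
$$F(k)=D(k)\{1+o_p(1)\}+\frac{2\Omega(\kappa)}{\tau(1-\tau)}\Big\{c_\pm|h|+\frac{\rho(k)}\delta\Big\}+o_p(s_n).\tag{10}$$
Section B.3 supplies tightness. By the argmax theorem (van der Vaart and Wellner, 1996, Theorem 3.2.2), it suffices to show that the rescaled $F$ converges locally uniformly to a continuous process with a unique minimizer.

**Proof of part (i).** Here $\delta\to0$, $\beta=0$ and $s_n\asymp L\asymp\delta^{-2}$. By Lemma 2, the vectors $\mathsf U_{J_k}$ and $\tilde g_k$ have $K$-norm $o(1)$, and their products with $\hat e$ are $O_p(\ell(LN)^{-1/4})=o_p(1/\delta)$. For $h=\lfloor v/\delta^2\rfloor$, equations (7) and (8) therefore give
$$\delta^2D(k)=2\delta^3\{\tilde\rho(k)-\tilde\rho(\kappa)\}+\delta^4\|\mathbf 1_{I_k}\|_K^2+o_p(1).$$
By (3) at scale $\delta^{-2}$ and Riemann approximation, the right side converges to $\Gamma_\theta(v)$, jointly with $\delta\rho(k)\rightsquigarrow W(v)$. Thus $\delta^2F$ converges to a positive multiple of the stated objective.

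This objective is a continuous Gaussian process that tends to infinity as $|v|\to\infty$. The random part of each increment is the integral of $W$ against a signed measure with an atom away from zero, so it has positive variance. The minimizer is therefore unique (Kim and Pollard, 1990, Lemma 2.6). It is nonzero because $\Gamma_\theta$ is locally Lipschitz, while $\liminf_{v\downarrow0}W(v)/v=-\infty$.

**Proof of parts (ii) and (iii).** Here $s_n\sim\sqrt\ell/\delta=o(\ell)$. Hence $\rho(k)=o_p(\sqrt\ell)$, while $[\hat e,\tilde g_k]=O_p(\sqrt\ell)$ and $\delta\|g_k\|_K=O(\sqrt\ell)$. So (7) and (10) reduce to
$$F(k)=2\delta[\hat e,g_k]+\delta^2\|g_k\|_K^2+o_p(\ell).$$
By (3) and (8), $\ell^{-1/2}R(\kappa+\lfloor\ell x\rfloor)$ converges locally uniformly to the continuous process $\int K(y-x)\,dW_\beta(y)$. Since $|I_k|=o(\ell)$,
$$[\hat e,g_k]=h\sqrt\ell\,\{\xi_{n,\pm}+o_p(1)\},\qquad \xi_{n,\pm}=\ell^{-1/2}\{R(\kappa)-[\hat e,\mathsf U_{J_k}]\}.\tag{11}$$

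Put $h=\lfloor u\sqrt\ell/\delta\rfloor$. If $\beta=0$, Lemma 2 makes the terms with $J_k$ negligible. Then $F/\ell\rightsquigarrow2u\int K\,dW+u^2$. The minimizer is $-\int K\,dW$, which proves (ii).

If $\beta>0$, then $F/\ell\rightsquigarrow2u\xi_\pm+u^2\omega_\pm$. Every nonzero compactly supported signed measure $\nu$ has $\iint K\,d\nu\,d\nu>0$, because its Fourier transform is analytic and cannot vanish on $[-z_0,z_0]$. In particular $\omega_\pm>0$.

Next, let $\nu$ be a nontrivial linear combination of $\nu_+$ and $\nu_-$. If the same combination of $\xi_+$ and $\xi_-$ had variance zero, then $K*\nu$ would be constant on each of the two intervals, and by continuity on their union. Since $\nu$ has total mass zero, this would give $\iint K\,d\nu\,d\nu=0$. So $(\xi_+,\xi_-)$ is a nondegenerate Gaussian pair. The minimizer is therefore unique, and it is zero exactly when $\xi_+\ge0\ge\xi_-$. This event has probability $p_0$.

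The limit law gives $\limsup_nP(|\hat k-\kappa|\le x_n)\le p_0$. For the reverse inequality, consider the event $\{\xi_{n,+}>\varepsilon,\ \xi_{n,-}<-\varepsilon\}$. On this event, (2), (7) and (11) give
$$D(k)\ge2\delta|h|\sqrt\ell\,\{\varepsilon-o_p(1)\}\quad\text{uniformly over }x_n<|h|\le As_n .$$
By (5), no such $k$ is a maximizer. Let $A\to\infty$ and $\varepsilon\to0$. ∎

## C Proof of Theorem 2

We derive a direct expansion of $V$, which is used again below. Put $u=h\delta/\sqrt N$ and
$$\eta_+=N^{-3/2}\sum_{t\le\kappa}\frac t\kappa\rho(t),\qquad\eta_-=N^{-3/2}\sum_{t>\kappa}\frac{N-t}{N-\kappa}\rho(t).$$

Take partial sums in (6). Those of $\tilde g_k$ lie in $[0,1]$, and $\rho(k)=o_p(\sqrt N)$ for bounded $u$. For $h>0$, the partial sums of $g_k$ equal $-ht/k$ for $t\le\kappa$ and vanish for $t\ge k$. For $h<0$, they vanish for $t\le k$ and equal $h(N-t)/(N-k)$ for $t\ge\kappa$. The $o(N)$ indices between $\kappa$ and $k$ contribute $o_p(1)$ to $V$. Hence, uniformly for bounded $u$,
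$$V(k)-V(\kappa)=o_p(1)+\begin{cases}-2u\eta_++u^2\tau/3,&u\ge0,\\-2|u|\eta_-+u^2(1-\tau)/3,&u\le0.\end{cases}\tag{12}$$
On the same range, $T(k)/T(\kappa)\to1$ in probability.

For a standard Brownian bridge $B$, the variance of $\int_0^1sB(s)\,ds$ is $2/15-1/9=1/45$. Therefore
$$(\eta_+,\eta_-)\rightsquigarrow45^{-1/2}\big(\sigma_-\tau^{3/2}\zeta_1,\ \sigma_+(1-\tau)^{3/2}\zeta_2\big).$$
If $\zeta_1>0$, the limit of the first branch of (12) has minimum $-(\tau\sigma_-\zeta_1)^2/15$, attained at $u=\sigma_-\sqrt{\tau/5}\,\zeta_1$. Otherwise its minimum is at zero. The second branch is analogous, and comparing the two minima gives $U$. Theorem 1 supplies tightness and the last assertion, with $p_0=P(\zeta_1\le0,\zeta_2\le0)=1/4$. ∎

## D Proof of Theorem 3

Write $\mathcal W(k)=\mathbf T(k)^\top\boldsymbol\Omega(k)^{-1}\mathbf T(k)$. Then
$$\mathcal W(k)=\max_{\|u\|=1}\frac{\{u^\top\mathbf T(k)\}^2}{u^\top\boldsymbol\Omega(k)u}.$$
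Let $\hat u$ attain this maximum at $k=\hat k$. Then $\hat k$ also maximizes the scalar statistic in direction $\hat u$, so it remains to control $\hat u$.

(i) The last bound in Lemma 2(c) holds for every value of $\hat\delta$ and uses only norms of vector partial sums. It is therefore uniform over unit directions. Hence $u^\top\boldsymbol\Omega(k)u\ge u^\top\bar Qu-o_p(1)$, uniformly in $u$ and $k$. With $\psi=\{\tau(1-\tau)\}^{1-\gamma}$, equation (4) gives
$$f^\top\bar Q^{-1}f-o_p(1)\le\frac{\mathcal W(\kappa)}{N\delta^2\psi^2}\le\frac{\mathcal W(\hat k)}{N\delta^2\psi^2}\le\frac{(\hat u^\top f)^2}{\hat u^\top\bar Q\hat u}+o_p(1).$$
The last ratio is at most $f^\top\bar Q^{-1}f$, with equality only for multiples of $\bar Q^{-1}f$. Thus $\hat u/\langle\hat u,f_n\rangle\to a$, and Theorem 1 applies.

(ii) Fix two disjoint intervals of length proportional to $N$ that contain no change. Every $k$ lies outside one of them. On that interval, the residual partial sums equal the error partial sums plus an affine function of time. The Gram matrix of a linearly detrended nondegenerate Brownian motion is almost surely positive definite. So the smallest eigenvalue of $\boldsymbol\Omega(k)$ is at least $1/\Lambda$, uniformly in $k$. It follows that
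$$N\delta^2/\Lambda\le\mathcal W(\kappa)\le\mathcal W(\hat k)\le\Lambda\{1+N\delta^2\langle\hat u,f_n\rangle^2\}.$$
Hence $a_n=O_p(1)$, and Section B.3 gives the rate.

Let $\mathbf V$ and $\boldsymbol\eta_\pm$ be the limits of the matrix and vector versions of $V(\kappa)$ and $\eta_\pm$. On the event $|\hat k-\kappa|\le x_n$, equation (6) gives $\mathcal W(\hat k)/\mathcal W(\kappa)=1+o_p(1)$. Now apply (12) in the direction $\boldsymbol\Omega(\kappa)^{-1}f$. It shows that $\max_k\mathcal W(k)/\mathcal W(\kappa)$ exceeds one in the limit, unless both
$$f^\top\mathbf V^{-1}\boldsymbol\eta_+\le0\quad\text{and}\quad f^\top\mathbf V^{-1}\boldsymbol\eta_-\le0 .$$

After multiplication by $\det\mathbf V$, each of these quantities is a continuous polynomial in the two Gaussian bridges. It is positive at paths with $\boldsymbol\eta_\pm=f$ and $\mathbf V$ invertible, so it is almost surely nonzero. Reversing the sign of either bridge preserves the joint law and $\mathbf V$, and reverses the corresponding $\boldsymbol\eta_\pm$. The displayed event therefore has probability $1/4$. ∎

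## E Proof of Theorem 4

### E.1 A bound for all windows

Normalize the direction $\hat u_m$ of window $m$ to unit length. For each change $j$ in its middle part, put $d_j=\langle\hat u_m,\Delta_j\rangle$. We claim that, for all $m$ and $k$,
$$|G_m(k)|\le\Lambda\,\frac{1+\sqrt n\max_j|d_j|}{1+\max_j|d_j||k-k_j|/\sqrt n},\tag{13}$$
where an empty maximum is zero. Lemma 1 gives $|T_m(k)|\le\Lambda(1+\sqrt n\max_j|d_j|)$. The claim thus follows from two lower bounds on $V_m$.

**First bound: $\min_kV_m(k)\ge1/\Lambda$.** Let $\mathbb B$ be the weak limit of $n^{-1/2}\sum_{t\le nx}e_t$. We can write $\hat u_m=(v_n+\chi_n)/\|v_n+\chi_n\|$. Here $v_n$ is nonrandom and lies in the span of the $f_j$, and $\chi_n$ converges to a Gaussian element $\chi$ with injective covariance.

Every subsequence has a further subsequence on which either $v_n$ converges, or $\|v_n\|\to\infty$ and $v_n/\|v_n\|$ converges. Along it, $\hat u_m$ converges jointly with the partial sum process to a unit vector $u_m$. This vector depends only on the increments of $\mathbb B$ over the two end blocks.

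Choose two disjoint change-free intervals in the middle part. As in Appendix D, $V_m(k)$ is bounded below by the smaller of the two detrended sums of squares of the projected error partial sums, divided by $N^2$. Given $u_m$, the limiting processes on these intervals are nondegenerate real Brownian motions. The limit of this lower bound is therefore almost surely positive.

**Second bound: $\sqrt{V_m(k)}\ge c\max_j|d_j||k-k_j|/\sqrt n-\Lambda$.** The errors contribute $O_p(1)$ to $\sqrt{V_m(k)}$, uniformly in $k$. Let $P(t)$ be the contribution of the means to the residual partial sums. It is piecewise linear, with knots at $k$ and the $k_j$. It vanishes at $k$ and at both ends of the middle part.

All its pieces have length at least $cn$, except possibly one that has $k$ as an endpoint. Hence $\max_t|P(t)|\le C\{n^{-1}\sum_tP(t)^2\}^{1/2}$. At $k_j\ne k$, the slope of $P$ jumps by $d_j$, and both adjacent pieces have length at least $c|k-k_j|$. Thus $|d_j||k-k_j|\le C\max_t|P(t)|$. This proves the second bound, and with it (13).

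If window $m$ isolates $r_i$, then $\hat u_m\to-f_i$ and $V_m(k_i)=O_p(1)$. So, with probability tending to one,
$$G_m(k_i)\ge\sqrt n\,\delta_i/\Lambda>\lambda_n.\tag{14}$$

### E.2 Proof of parts (i) and (iii)

The following statements hold with probability tending to one. Suppose the algorithm accepts $(m,k)$. By (13), the middle part of window $m$ contains a change. If $i$ maximizes $|d_j|$, then (13) also gives $\sqrt n|d_i|\ge1$ and $|k-k_i|\le\Lambda n/\lambda_n=o_p(n)$.

No window endpoint is this close to $k_i$. So splitting at $k$ removes exactly the windows that contain $k_i$. By induction, each accepted split corresponds to a new change, and the isolating window of every undetected change remains available. By (14), the algorithm cannot stop before it finds them all. Thus $\hat m=m_0$.

The accepted value is at least as large as that of the isolating window for $r_i$. Comparing (13) with (14), and using $|d_i|\le\delta_i$, we obtain
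$$|d_i|\ge\delta_i/\Lambda,\qquad|k-k_i|\le\Lambda\sqrt n/\delta_i,\qquad|d_j|\le\Lambda/\sqrt n\quad(j\ne i).\tag{15}$$
This proves (i).

Now form $\rho$ in the accepted window, with the split at $k_i$. By (15), the other changes add at most $\Lambda|h|/\sqrt n$ to $|\rho(k_i+h)|$. Hence (1) and (2) remain valid with $\delta=\delta_i$. The fitted jump is $d_i+O_p(n^{-1/2})$, whose absolute value is at least $\delta_i/\Lambda$. So (4) gives $|T_m(k_i+h)|<|T_m(k_i)|$ for all $|h|\ge A\delta_i^{-2}$, once $\Lambda A^{-1/4}$ is small. This proves (iii).

### E.3 Proof of part (ii)

Fix $i$ and a sequence $x_n=o(\sqrt n/\delta_i)$, and let $E_n=\{|\hat k_i-k_i|\le x_n\}$. For the first claim, it suffices to show that $P(E_n)$ cannot tend to one along any subsequence.

Consider the windows whose middle part contains $r_i$, and pass to a subsequence on which all their directions converge as in E.1. For $j\ne i$,
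$$\sqrt n\,d_j=\frac{\alpha_n+\alpha_n'\langle\chi_n,f_j\rangle}{\|v_n+\chi_n\|/(1\vee\|v_n\|)}$$
with nonrandom $\alpha_n,\alpha_n'$. The denominator has a finite positive limit, and $\langle\chi,f_j\rangle$ has no atoms. Along a further subsequence, each $\sqrt n\,d_j$ therefore either converges jointly to a function of $\chi$, or diverges in absolute value in probability. Likewise, $\langle u_m,f_i\rangle$ is either identically zero or almost surely nonzero.

Call a window *admissible* if $\langle u_m,f_i\rangle\neq0$ and all its $\sqrt n\,d_j$, $j\ne i$, converge. By (15), the window that produces $\hat k_i$ is admissible with probability tending to one.

In an admissible window, choose the sign of the direction so that $d_i>0$; this does not affect $V_m$. The derivation of (12) applies with $\delta$ replaced by $d_i$ and the other jumps absorbed in $\rho$. Let $\eta_{m,\pm}$ be the joint limits of its coefficients. On $E_n$, the selected window has $V_m(\hat k_i)=V_m(k_i)+o_p(1)$. By (12), this is compatible with maximization only if $\eta_{m,+}\le0$ and $\eta_{m,-}\le0$.

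It remains to show that, with positive probability, $\eta_{m,+}>0$ for all admissible $m$. Take a short change-free interval $I$ just to the left of $r_i$, inside the middle part of every admissible window. Condition on $\mathbb B$ outside the interior of $I$. This fixes all the $u_m$ and the limits of the $\sqrt n\,d_j$. Then
$$\eta_{m,+}=\text{const}_m+\int_Iw_m(x)\langle u_m,\mathbb B^\circ(x)\rangle\,dx,$$
where $w_m>0$, $\langle u_m,f_i\rangle>0$, and $\mathbb B^\circ$ is an independent Brownian bridge on $I$ with covariance $Q_{i-1}$.

Since $Q_{i-1}$ is injective, the support of $\mathbb B^\circ$ contains every continuous path that vanishes at the ends of $I$. Near a large positive bump in the direction $f_i$, all the $\eta_{m,+}$ are positive. This proves the first claim.

Finally, let $m_0=1$. Every window with $r_1$ in its middle part isolates it, and the other windows have $\max_kG_m(k)=O_p(1)$. By Theorem 1 and (12), jointly over the isolating windows,
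$$\frac{\max_kG_m(k)}{\sqrt n\,\delta_1}\rightsquigarrow\frac{C_m}{\sqrt{V_m^0-H_m}},\qquad H_m=\max\Big\{\frac{3(\eta_{m,+}\vee0)^2}{\tau_m},\ \frac{3(\eta_{m,-}\vee0)^2}{1-\tau_m}\Big\}.$$
Here $C_m>0$ is a constant, $V_m^0$ is the limit of $V_m(k_1)$, and $\tau_m$ is the relative position of the change in the middle part.

Let $m^\circ$ be the first index that maximizes $C_m/\sqrt{V_m^0}$. On $E_n$, the selected window has $H_m=0$ in the limit. This forces $H_{m^\circ}=0$, since otherwise $m^\circ$ would have a strictly larger statistic.

Reversing the sign of the increments of $\mathbb B$ on either side of $r_1$ preserves its law and every $V_m^0$, and hence preserves $m^\circ$. The two reversals change the signs of $\eta_{m^\circ,+}$ and $\eta_{m^\circ,-}$ respectively, and both variables are almost surely nonzero. Thus $P(H_{m^\circ}=0)=1/4$, and $\limsup_nP(E_n)\le1/4$. ∎
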